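# Implementing Dempster's Rule for Crossing Evidence

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Shafer and Logan showed that evidence for and against the nodes of a tree can be combined exactly in linear time. Such evidence can be drawn with non-crossing curves in a disc. This article allows any two curves to cross once. Suppose we are given such a drawing of $n$ hypotheses and $m$ dichotomous belief functions, none certain of either side. If it has $X$ crossings, and the curves can be listed so that each crosses at most $d$ earlier ones, then $O(n+m+dX)$ operations give the exact belief and plausibility of every singleton and every side of a curve. The time is linear for fixed $d$, even when no qualitative Markov tree with bounded partitions exists. For evidence on arcs of a circular frame, we determine the best exponent of $d$ for straight-line programs in terms of the exponent of matrix multiplication. If curves may cross twice, the problem is #P-hard.

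## Introduction

Shafer and Logan [20], building on Barnett [1], give a linear-time algorithm for Dempster's rule when each item of evidence bears for or against a node in a tree of hypotheses. Some restriction is needed, since the rule is #P-hard in general [15]. But theirs forbids even two overlapping intervals in the middle of an ordered scale.

The standard extension is propagation in a qualitative Markov tree [21]. It takes linear time when the partitions in the tree have bounded size, and its cost is exponential in that size. Pinto Prieto and de Haan [17] treat non-hierarchical evidence by extracting hierarchical subfamilies and by a fixed-parameter algorithm. Combining evidence against sets is also a form of model counting, for which there are polynomial bounds of higher degree on interval, circular-arc and β-acyclic instances [3, 18].

Here we draw each dichotomy as a curve across a disc, and we let any two curves cross once. This covers hierarchies, intervals, arcs, and linear inequalities in two measurements. Given the drawing, our algorithm has a cost polynomial in the amount of overlap. It matches Shafer and Logan's bound when nothing crosses, and it remains linear on families whose Markov trees need arbitrarily large partitions.

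Several ingredients are borrowed. Dichotomies drawn in this way have been studied in phylogenetics [4]. Dynamic programming along convex polygons is a familiar tool for geometric optimization, covering and counting [6, 9, 10]; see [23] for recent work. Elimination along planar separators is nested dissection [13], and obtaining all marginal quantities by differentiation is standard for Bayesian networks [8]. What we add is an expression for Dempster's rule as a sum over closed walks with local weights, and a dissection whose total cost is governed by the overlap rather than by the largest separator.

Section 1 supplies definitions, and Section 2 states the theorem. Section 3 derives the sum over walks, which Section 4 evaluates. Section 5 proves two limits on further improvement.

## 1. The Mathematics of Belief Functions and Drawings

### 1.1. Dempster's rule

Let $\Theta$ be a frame of $n$ hypotheses; see [19] for background. For $i=1,\dots,m$, let $\mathrm{Bel}_i$ assign masses $p_i^+,p_i^-,p_i^0$ to a set $A_i^+$, its complement $A_i^-$, and $A_i^0=\Theta$. As in [20], we assume that neither side is certain, so that

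$$\pi_i^s=p_i^s+p_i^0>0\qquad(s=\pm).\tag{1}$$

Choose independent $\sigma_i\in\{+,-,0\}$ with these probabilities, and put $S=\bigcap_i A_i^{\sigma_i}$ and $Z=\Pr[S\ne\emptyset]$. By (1), $Z>0$. The orthogonal sum of the $\mathrm{Bel}_i$ is given by

$$\mathrm{Pl}(A)=\Pr[S\cap A\neq\emptyset]/Z,\qquad \mathrm{Bel}(A)=1-\mathrm{Pl}(\bar A).\tag{2}$$

### 1.2. Drawings

A *chord* is a simple curve through the interior of a disc joining two points of the boundary circle. It divides the disc into two *sides*. A *drawing* of the evidence places the hypotheses in the disc and gives each $\mathrm{Bel}_i$ a chord, avoiding the hypotheses, that separates $A_i^+$ from $A_i^-$. Endpoints are distinct, chords meet only where they cross, and no three meet at a point. The drawing is *simple* if any two chords cross at most once.

Fix an *origin* $o$ on the circle that is not an endpoint, and name the sides so that $o$ is on side $+$ of every chord. The origin, endpoints and crossings are the vertices of a plane graph $G$ of maximum degree at most four. Its edges are pieces of chords and of the circle, and its bounded faces are called *cells*. A drawing is supplied to an algorithm as this plane graph, with the cell of each hypothesis. It is *circular* if every cell containing a hypothesis has an edge on the circle.

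Let $X$ be the number of crossings in a simple drawing. Its *overlap* is the least $d$ for which the chords can be listed so that each crosses at most $d$ predecessors. This is the degeneracy of the graph of crossing pairs, and it can be computed in linear time. Any $r$ chords have at most $dr$ crossings among them, and $d(d+1)/2\le X$.

### 1.3. Two tools

**Separators** [14]. In a planar graph with $N$ vertices and nonnegative vertex weights, one can find in linear time $O(\sqrt N)$ vertices whose removal leaves no component with more than two thirds of the weight. Given a spanning tree of radius $r$, one can do the same with $2r+1$ vertices.

**Differentiation** [2]. A *straight-line program* is a fixed sequence of additions, subtractions, multiplications and divisions. If a program of length $s$ computes a function, then all its first partial derivatives can be computed in time $O(s)$, by a backward pass that introduces no new divisors.

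We write $\omega$ for the exponent of matrix multiplication over the reals. Like Shafer and Logan, we charge unit time for an arithmetic operation.

## 2. Shafer and Logan's Problem, with Crossings

Place the leaves of a hierarchy around the circle in depth-first order. The nodes become nested or disjoint arcs, which can be cut off by non-crossing chords. Shafer and Logan's result is therefore contained in the case $X=0$ of the following theorem.

**Theorem 2.1.** *Suppose we are given a simple drawing, with $X$ crossings and overlap $d$, of $m$ dichotomous belief functions satisfying* (1) *on $n$ hypotheses. The exact values of $\mathrm{Bel}$ and $\mathrm{Pl}$ on all the sets $A_i^\pm$, on all singletons, and on any one further subset of $\Theta$ can be computed in total time*

$$O(n+m+dX).$$

*If the drawing is circular, time $O(n+m+d^{\alpha-2}X)$ suffices, for any fixed $\alpha$ with $\omega<\alpha\le3$.*

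The first bound is at most $O(n+m+d^2m)$, and also at most $O(n+m+X^{3/2})$. So it is linear if $d$ is bounded, even though individual chords may be crossed arbitrarily often. It is also linear if $X=O((n+m)^{2/3})$.

In two important cases the drawing is easy to construct.

(a) *Intervals and arcs.* Sweep around the circle, keeping the open chords in the order in which they were opened. When a chord closes, let it cross those that were opened later and are still open. This gives a simple circular drawing in time $O(n+m+X)$. Any number of hierarchies with a common leaf order can be treated in this way.

(b) *Half-planes.* Suppose the hypotheses are points of the plane and each dichotomy is defined by a line. After a small perturbation, the lines form a simple drawing in a large disc. Including the construction of the arrangement and point location, the time is $O(m^3+n\log(m+1))$.

## 3. The Interaction of Crossing Evidence

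Fix a simple drawing with $m\ge1$. Let $R$ be the set of cells that lie on side $\sigma_i$ of chord $i$ whenever $\sigma_i\ne0$. Then $S$ consists of the hypotheses in $R$. Call a non-empty set of cells *convex* if it is an intersection of sides; the whole disc counts as the empty intersection. We shall study the polynomial

$$F(z)=\sum_{P\text{ convex}}\Pr[R=P]\prod_{\theta\text{ in }P}z_\theta .\tag{3}$$

A *dart* is an edge of $G$ directed so that it has a cell on its left. Thus edges of chords give two darts each, while edges of the circle are directed counterclockwise. Let $C(e)$ be the cell to the left of $e$. There are two kinds of *step* $e\to f$.

- In a *turn*, $f$ follows $e$ on the boundary of $C(e)$. The step through $o$ counts as a turn.
- In a *straight step*, we continue along a chord through a crossing, or along the circle through an endpoint. The cell on the left then passes from one side of some chord $i$ to the other. We say that the step *crosses* $i$ and *enters* the new side.

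A *walk* is a sequence of darts joined by steps. Closed walks have no distinguished starting point.

The *heading* $h(e)$ is a point of the circle. For a dart on a chord, it is the endpoint toward which the dart points. For a dart on the circle, it is the dart's midpoint. During a step $e\to f$ we move the heading counterclockwise from $h(e)$ to $h(f)$, through less than one revolution. It stays still only in straight steps along chords.

A step is *marked* if the heading passes $o$. Every marked step is a turn. The number of marked steps in a closed walk is the number of revolutions of its heading. This is positive, since straight steps along a chord cannot close up. A *loop* is a closed walk with exactly one marked step.

Let $I_i^s$ be the open arc of the circle on side $s$ of chord $i$. We use two observations.

**(H1)** If $e\to f$ enters side $s$ of chord $i$, then $h(f)\in I_i^s$. This is clear for a step along the circle. For a step along a chord, it holds because that chord cannot cross $i$ again.

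**(H2)** If $e$ lies on chord $i$ with side $s$ on its left, then $h(e)$ is the point at which $I_i^s$ begins, in counterclockwise order.

**Lemma 3.1.** *A loop either does not cross a given chord or enters each of its sides exactly once. It does not cross a chord along which it runs.*

**Proof.** Entries into the two sides of chord $i$ alternate. If there were four, then by (H1) the heading would visit $I_i^+,I_i^-,I_i^+,I_i^-$ in cyclic order, which takes two revolutions.

Suppose the loop contains a dart on chord $i$ with side $s$ on its left, and also crosses $i$. Start at that dart. By (H2) and (H1), the heading starts at the beginning of $I_i^s$, visits $I_i^{-s}$, and then visits $I_i^s$. This takes more than one revolution. □

For a set $P$ of cells, let $\partial P$ consist of the darts that have a cell of $P$ on the left and none on the right. The next lemma is a combinatorial form of the classical fact that a locally convex closed curve with rotation index one is convex.

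**Lemma 3.2.** *Every convex set $P$ forms a topological disc, and $\partial P$ is a loop. Every loop is $\partial P$ for exactly one convex $P$, namely the intersection of the left sides of the chords along which it runs.*

**Proof.** We prove the first assertion by intersecting sides one at a time. It holds for the whole disc. Suppose it holds for $P$, and consider side $s$ of chord $i$. We may assume that $P$ has cells on both sides, so that the chord meets its interior.

Each component of this intersection ends at two vertices of $\partial P$. At a turn no edge leads into the interior, and at a straight step exactly one does. So each end is a separate step crossing $i$. By Lemma 3.1 there is just one component, and it cuts $P$ into two discs.

Let $e\to f$ be the step of $\partial P$ entering side $s$, and let $e'\to f'$ be the step entering side $-s$. The boundary of the disc on side $s$ follows $\partial P$ from $f$ to $e'$, turns onto chord $i$, follows it, and turns onto $f$.

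Let $q$ be the beginning of $I_i^s$. By (H1), $h(f)\in I_i^s$ and $h(f')\in I_i^{-s}$. The old heading makes only one revolution, so it cannot reach $q$ between $f$ and $f'$. By (H2), the new heading therefore travels from $h(f)$ until it first reaches $q$, at the turn onto chord $i$, and then goes from $q$ to $h(f)$. This is one revolution.

Conversely, take a loop, and let $P$ be the intersection of the left sides of the chords along which it runs. By Lemma 3.1, all the cells on its left belong to $P$. Hence $P$ is convex, and every dart of the loop belongs to the simple cycle $\partial P$. The loop goes around this cycle, and only once, since it has only one marked step. Finally, $\partial P$ determines $P$ as its inside. □

We now spread each term of (3) over the steps of its loop. For a cell $C$, put

$$c(C)=\prod_i\pi_i^{s_i(C)},$$

where $s_i(C)$ is the side of chord $i$ containing $C$. Neighboring cells differ in one factor, so all these numbers can be found in time $O(m+X)$.

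To account for the hypotheses, we use a device from planar cut algorithms [16]. Take a spanning tree of the dual of $G$, rooted at the outer face. For each cell $C$, consider the edge leading to its parent. To the dart of this edge with $C$ on its left, assign the product $g$ of the $z_\theta$ in $C$ and its descendants. Assign the reciprocal to the opposite dart, if there is one, and $g=1$ to all remaining darts. The product of $g$ around a cell is then the product of that cell's own variables. Opposite darts cancel, so

$$\prod_{e\in\partial P}g(e)=\prod_{\theta\text{ in }P}z_\theta .\tag{4}$$

Measure angles counterclockwise from $o$, and write $I_i^-=(\varphi_i,\psi_i)$. The *weight* of a step $e\to f$ is $g(f)$ times those of the following factors that apply:

1. $c(C(f))$, if the step is marked;
2. $p_i^s/\pi_i^s$, if it turns onto chord $i$ with side $s$ on the left;
3. $p_i^0/\pi_i^-$, if it enters side $+$ of chord $i$ and $h(f)<\varphi_i$;
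4. $p_i^0/\pi_i^+$, if it enters side $+$ of chord $i$ and $h(f)>\psi_i$.

The weight of a walk is the product of the weights of its steps.

**Lemma 3.3.** *$F(z)$ is the sum of the weights of all loops.*

**Proof.** Fix a convex $P$. A chord *cuts* $P$ if $P$ has cells on both its sides, or equivalently if $\partial P$ crosses it. For any other chord $i$, let $s_i$ be the side containing $P$. Say that the chord *bounds* $P$ if $\partial P$ runs along it.

We have $R\supseteq P$ exactly when $\sigma_i=0$ for the cutting chords and $\sigma_i\in\{0,s_i\}$ for the others. Given this, $R=P$ exactly when $\sigma_i=s_i$ for every bounding chord. This condition is sufficient by Lemma 3.2. It is necessary because the two cells beside a dart of $\partial P$ on chord $i$ are separated by no other chord. Thus

$$\Pr[R=P]=\prod_{i\text{ cuts }P}p_i^0\ \prod_{i\text{ bounds }P}p_i^{s_i}\ \prod_{\text{other }i}\pi_i^{s_i}.\tag{5}$$

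Let $C_0\in P$ be the cell at the marked turn of $\partial P$. Factor 1 contributes $\pi_i^{s_i(C_0)}$ for each $i$, which agrees with (5) for chords that neither cut nor bound $P$.

The loop turns onto a bounding chord only once, since its heading reaches a given point only once. So factor 2 changes that chord's contribution to $p_i^{s_i}$.

For a cutting chord, follow the loop from just after the marked turn. We start with $C_0$ on the left, and the headings are nondecreasing angles. The entry into side $-$ has its heading in $(\varphi_i,\psi_i)$. If the entry into side $+$ has its heading below $\varphi_i$, it comes first, and $C_0$ is on side $-$. If its heading is above $\psi_i$, it comes second, and $C_0$ is on side $+$. So factor 3 or 4 changes the chord's contribution to $p_i^0$.

The result now follows from (4) and Lemma 3.2. □

The proof never uses $p_i^++p_i^-+p_i^0=1$. If a probability is read as a sum of monomials $\prod_i p_i^{\sigma_i}$, the lemma is an identity in $3m$ independent mass variables. We may therefore differentiate it.

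## 4. Implementing Dempster's Rule

The first stage of the algorithm builds a hierarchy on the vertices of $G$. The second moves up this hierarchy, summing weights of walks. The third moves back down to obtain the individual degrees of belief. Throughout, $\alpha$ is fixed and $2<\alpha\le 3$.

### 4.1. First stage

For a set $U$ of vertices, let $b(U)$ be the number of edges of $G$ with exactly one end in $U$. A *dissection* of $U$ is a binary tree of sets, obtained by splitting $U$ repeatedly until only singletons remain. Its *cost* is the sum of $b(W)^\alpha$ over its sets $W$.

The *depth* $\lambda(v)$ of a vertex is one plus its distance in $G$ from the circle. Depth can be unbounded even when $d$ is fixed, but deep vertices are rare.

**Lemma 4.1.** *For fixed $\beta>0$, $\sum_v\lambda(v)^\beta=O(m+d^\beta X)$.*

**Proof.** We may assume $d\ge1$. For $j\ge 1$, let $X_j$ count the vertices of depth greater than $j$. All of these are crossings, and $X_1=X$.

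Suppose $r$ chords reach depth greater than $j+d$. Then $X_{j+d}\le dr$. Each of these chords has at least two vertices at each of the depths $j+1,\dots,j+d$, one on the way in and one on the way out. A vertex lies on at most two chords, so $X_j-X_{j+d}\ge dr$. Hence $X_{j+d}\le X_j/2$, and we obtain the result by summing over bands of $d$ consecutive depths. □

Let $L(U)$ be the least $L\in\{1,2,4,\dots\}$ such that at most $L^2$ vertices of $U$ have depth greater than $L$. It is at most $2\sqrt{|U|}$, and it does not increase when we pass to a subset.

**Lemma 4.2.** *There is a constant $\kappa\ge1$ with the following property. Suppose $U$ carries nonnegative weights, with no vertex carrying more than two thirds of the total. In time $O(|U|)$ we can split $U$ into two parts, each with at least a third of the weight, that are joined by at most $\kappa L(U)$ edges.*

**Proof.** Write $L=L(U)$. One of the depths $L+1,\dots,2L$ contains at most $L$ vertices of $U$. Remove these. Suppose a component $H$ of the remainder of $G[U]$ still has more than two thirds of the weight.

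If $H$ is deeper than the removed level, it has at most $L^2$ vertices, and hence a separator of size $O(L)$.

Otherwise, add a weightless vertex in each face of $H$, joined to the vertices of that face. A shortest path in $G$ from a vertex of $H$ to the circle has fewer than $2L$ vertices. Successive vertices of $H$ on this path share a face of $H$, and the last lies on the outer face of $H$. So the augmented graph has radius $O(L)$, and again there is a separator of size $O(L)$.

Remove the separator as well. Regard each remaining component and each removed vertex as an item. No item has more than two thirds of the weight. For one part, take a single item with at least a third of the weight if there is one; otherwise accumulate items until a third is reached. Every edge between the parts meets one of the $O(L)$ removed vertices. □

**Lemma 4.3.** *Any non-empty vertex set $U_0$ has a dissection of cost*

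$$O\Big(b(U_0)^\alpha+\sum_{v\in U_0}\lambda(v)^{\alpha-2}\Big),$$

*which can be found in time $O(|U_0|\log^3(2|U_0|))$.*

**Proof.** Split each non-singleton set $U$ by Lemma 4.2, choosing the weights in one of two ways. Write $L=L(U)$.

*First kind: $b(U)>30\kappa L$.* Weight each vertex by the number of its edges that leave $U$. Each part $U_j$ has $b(U_j)$ at most its weight plus $b(U)/30$. By convexity,

$$b(U_1)^\alpha+b(U_2)^\alpha\le\big[(21/30)^\alpha+(11/30)^\alpha\big]b(U)^\alpha\le\tfrac23\, b(U)^\alpha .$$

*Second kind: $b(U)\le30\kappa L$.* Give weight one to the vertices deeper than $L/2$, and zero to the rest. There are more than $L^2/4$ such vertices, and at least two. For $L\ge2$ this follows from the minimality of $L$, and for $L=1$ every vertex qualifies. Both parts have $b(U_j)=O(L)$.

Let $r_L$ count the splits of the second kind with a given $L$. The total cost $\Sigma$ satisfies

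$$\Sigma\le b(U_0)^\alpha+\tfrac23\Sigma+O\Big(\sum_L r_LL^\alpha\Big).$$

Both parts of a split counted by $r_L$ contain more than $L^2/12$ vertices deeper than $L/2$. Among the parts of $r\ge 1$ splits in a binary tree, some $r+1$ are pairwise disjoint. Hence $r_L\le12L^{-2}\,|\{v\in U_0:\lambda(v)>L/2\}|$. Since $L$ runs over powers of two,

$$\sum_Lr_LL^\alpha\le12\sum_{v\in U_0}\ \sum_{L<2\lambda(v)}L^{\alpha-2}=O\Big(\sum_{v\in U_0}\lambda(v)^{\alpha-2}\Big).$$

This bounds the cost.

Along a branch of the dissection, $L$ takes $O(\log|U_0|)$ values. For each value there are $O(\log|U_0|)$ splits of the second kind. A run of splits of the first kind has length $O(\log|U_0|)$, because each multiplies $b$ by at most $0.7$. So the height is $O(\log^3|U_0|)$, and each level takes linear time. □

**Lemma 4.4.** *A dissection of all the vertices of $G$, of cost $O(m+d^{\alpha-2}X)$, can be found in time $O(m+d^{\alpha-2}X)$.*

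**Proof.** First suppose that every chord is crossed, so that $G$ has $O(X)$ vertices. We cut $G$ into small clusters before applying Lemma 4.3.

Add a root outside the disc, joined to every vertex on the circle, and take a breadth-first tree from it. Then triangulate each cell in zigzag fashion, so that all degrees except the root's remain bounded. The edges outside the breadth-first tree form a spanning tree $T^*$ of the dual, of maximum degree three. Assign each vertex of $G$ to an incident face.

An edge $uv$ represented in $T^*$ closes a cycle with the breadth-first tree. This cycle contains at most $\lambda(u)+\lambda(v)$ vertices of $G$. Deleting the edge from $T^*$ separates the faces inside the cycle from those outside. An edge of $G$ whose ends are assigned to different parts must touch the cycle, so there are at most

$$\ell(uv)=4(\lambda(u)+\lambda(v))$$

such edges. By Lemma 4.1 and the bound on degrees, the sum of $\ell^4$ over $T^*$ is $O(d^4X)$.

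Now partition $T^*$ in the manner of [11]. Working up from the leaves, cut off a subtree as soon as it has at least $d^{12}$ nodes. Then also cut the three edges at each branching node of the smallest subtree containing the cut edges. In linear time we obtain a set $E_0$ of $O(X/d^{12})$ cut edges. Each resulting *cluster* has $O(d^{12})$ nodes and touches at most three cut edges. By Hölder's inequality,

$$\sum_{E_0}\ell^\alpha\le\sum_{E_0}\ell^3\le|E_0|^{1/4}\Big(\sum_{E_0}\ell^4\Big)^{3/4}=O(X).\tag{6}$$

Dissect the vertex set of each cluster by Lemma 4.3. Root the tree of clusters, and join to each cluster, one at a time, the sets already formed for its children, ignoring empty sets. For the cluster itself and for each of these unions, $b$ is at most the sum of $\ell$ over the cut edges touching that cluster. By (6) and Lemma 4.1, the total cost is $O(d^{\alpha-2}X)$. The time is $O(X\log^3(2d))$, which is within the same bound.

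For a general drawing, treat the uncrossed chords in increasing order of $\psi_i$. When we reach chord $i$, any chords remaining on its side $-$ are crossed. They form a drawing of their own, with chord $i$ contracted to serve as origin. Dissect it as above and omit this origin, which changes each $b$ by at most two. Then join on the two endpoints of $i$.

Only two edges leave the resulting set, both on the circle. Join the set to the preceding vertex on the circle. Let this union stand for that vertex in the drawing from which chord $i$ and the chords on its side $-$ have been erased; the edges leaving the two correspond exactly.

When no uncrossed chords remain, dissect what is left. Each crossing has appeared in only one of the drawings dissected, and each uncrossed chord has added constant cost and time. □

### 4.2. Second stage

A *passage* through $U$ is a walk whose first dart enters $U$, whose last dart leaves $U$, and whose steps all occur at vertices of $U$. For $j=0,1$, let $M_U^j(e,f)$ be the total weight of the passages from $e$ to $f$ with $j$ marked steps. These sums are finite, because unmarked steps form no closed walk. Let $F_U$ be the total weight of the loops whose vertices all lie in $U$.

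For a single vertex, the matrix entries are weights of steps, and $F_U=0$.

Suppose $U$ is split into $U_1$ and $U_2$. Collect the entries of $M_{U_1}^j$ and $M_{U_2}^j$ into one square matrix $T_j$, indexed by the darts that enter or leave $U_1$ or $U_2$. After a topological sort, $T_0$ is strictly triangular. So $N=I+T_0+T_0^2+\cdots$ can be computed from $N=I+T_0N$ by back substitution, using only sums and products. Then

$$M_U^0=N,\qquad M_U^1=NT_1N,\qquad F_U=F_{U_1}+F_{U_2}+\operatorname{tr}(T_1N),\tag{7}$$

where the first two matrices are restricted to rows entering $U$ and columns leaving $U$.

Indeed, a passage through $U$ breaks uniquely into passages through $U_1$ and $U_2$. So does a loop in $U$ that meets both. Exactly one passage of such a loop contains the marked step, so the trace counts the loop once. At the top of the dissection we obtain $F$, by Lemma 3.3.

We do not store whole polynomials. Given $A\subseteq\Theta$, substitute $z_\theta=ty_\theta$ for $\theta\in A$ and $z_\theta=1$ otherwise, and call the result $\Phi_A(t)$. Here $t$ is an indeterminate, and the $y_\theta$ are numerical inputs that we set to one. All the $g(e)$ can be computed in time $O(n+m+X)$, each as a coefficient and an exponent of $t$.

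These exponents may be negative, so we cannot simply put $t=0$. Instead, for each non-empty collection of walks, we keep the least exponent $k$ that occurs and the total coefficients of $t^k$ and $t^{k+1}$. Walks with coefficient zero still count in determining $k$. The triple for a sum or product in (7) follows in constant time from the triples of the operands.

By (4), every loop has a nonnegative exponent. The final triple therefore gives the coefficients of $t^0$ and $t^1$ in $\Phi_A$. Since $\Phi_A(0)=\Pr[R\ne\emptyset,\ S\cap A=\emptyset]$, we have

$$\Pr[S\cap A\ne\emptyset]=\Phi_\emptyset(0)-\Phi_A(0).\tag{8}$$

Taking $A=\Theta$ gives $Z$. By (2), two further passes give the belief and plausibility of any specified subset.

### 4.3. Third stage

The exponents in the second stage do not depend on the masses or on the $y_\theta$. Its numerical work is therefore a straight-line program in these variables, which divides only by the $\pi_i^s$ and by products of the $y_\theta$. We differentiate it by a backward pass.

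The polynomial $Z$ is the sum of $\prod_ip_i^{\sigma_i}$ over the $\sigma$ with $S\neq\emptyset$. So $\partial Z/\partial p_i^s$ is the probability that $A_i^s$ meets $\bigcap_{j\ne i}A_j^{\sigma_j}$. It follows that

$$\mathrm{Pl}(A_i^s)=\frac{\pi_i^s}{Z}\,\frac{\partial Z}{\partial p_i^s},\qquad \mathrm{Bel}(A_i^s)=1-\mathrm{Pl}(A_i^{-s}).$$

The coefficient of $t$ in $\Phi_\Theta$ is $Y=\sum_\theta y_\theta\Pr[S=\{\theta\}]$. If $C_\theta$ is the cell of $\theta$, then

$$\mathrm{Bel}(\{\theta\})=\frac1Z\,\frac{\partial Y}{\partial y_\theta},\qquad \mathrm{Pl}(\{\theta\})=\frac{c(C_\theta)}{Z}.$$

Two backward passes supply all these values.

### 4.4. Complexity analysis

One use of (7) takes $O((b(U_1)+b(U_2))^3)$ operations. By Lemma 4.4 with $\alpha=3$, each stage takes time $O(n+m+dX)$.

In a circular drawing we can choose $g$ more simply. Attach each hypothesis to a circle edge of its cell, and let $g(e)$ be the product of the variables attached to $e$. Then (4) still holds, and no negative exponents occur. We may therefore work in the ring $\mathbb R[t]/(t^2)$ and use fast matrix multiplication, computing $N=(I-T_0)^{-1}$ by recursive inversion of triangular blocks. One use of (7) then takes $O((b(U_1)+b(U_2))^\alpha)$ operations for $\alpha>\omega$, and Lemma 4.4 gives the second bound. This completes the proof of Theorem 2.1. □

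A walk with at most one marked step uses no dart more than twice. For rational masses, the numbers in the second stage thus have polynomially many digits. So any value of $\mathrm{Bel}$ can also be computed from a simple drawing in polynomially many bit operations.

### 4.5. Comparison with propagation in Markov trees

The linear case of Theorem 2.1 goes beyond the linear case of [21].

**Proposition 4.5.** *For every $q$ there is evidence on intervals, with overlap at most two, whose dichotomies cannot all be carried by the nodes of a qualitative Markov tree with at most $q$ blocks in each partition.*

**Proof.** The construction follows an idea of Hickingbotham, Illingworth, Mohar and Wood [12]. Begin with one interval, and add layers until there are $h$. Each new layer is a chain of intervals, each crossing only its neighbors in the chain, that covers all earlier endpoints. Make the intervals so short that each contains at most one earlier endpoint. Put a hypothesis in every gap between endpoints, including the outer gap.

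Listing the intervals layer by layer, from left to right, shows that $d\le2$. In the graph $\Gamma$ of crossing pairs, each layer is connected and is adjacent to every earlier layer. So $\Gamma$ has a $K_h$ minor, and its treewidth is at least $h-1$.

Suppose the Markov tree exists, and assign each dichotomy to a node that carries it. Let $W$ be any set of at least two dichotomies. Choose a node $w$ at which no branch contains more than half of $W$, and regard each dichotomy assigned to $w$ as a branch of its own. Group the branches into two classes, each containing at most two thirds of $W$.

By the Markov property, sides of dichotomies in different classes intersect exactly when some block at $w$ meets both. Two of our chords cross exactly when all four intersections of their sides contain hypotheses. So adjacency between the classes depends only on which blocks each side meets, and a dichotomy has one of at most $4^q$ types.

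The edges between the classes thus form at most $16^q$ complete bipartite graphs. Since $d\le2$, each has a side with at most two vertices. Removing at most $2\cdot16^q$ vertices therefore leaves no component with more than two thirds of $W$. A graph with such separators of size $s$ for every $W$ has treewidth $O(s)$ [7, Chapter 7]. This is a contradiction for large $h$. □

## 5. Generalizations and Their Limits

It is natural to ask whether the factor $d$ can be removed, and whether the drawing must be simple.

### 5.1. The dependence on the overlap

For a fixed drawing, our algorithm is a straight-line program in the masses. Among such programs, the exponent $\omega-2$ approached in Theorem 2.1 cannot be lowered.

**Theorem 5.1.** *For each power of two $k\ge2$ there is a simple circular drawing with $n,m=O(k^2)$, $d=O(k)$ and $X=O(k^2\log k)$, such that a straight-line program of length $s$ computing the plausibility of a singleton from the masses must satisfy $s+k^2=\Omega(k^\omega)$. Hence straight-line programs admit no bound $O(n+m+d^\beta X)$ with $0\le\beta<\omega-2$.*

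**Proof.** We build a network $\mathcal N_k$, consisting of a row of posts joined by forward arcs. The network $\mathcal N_1$ is a single *variable arc* from an input to an output. The row for $\mathcal N_k$ consists of $k$ inputs, four copies of $\mathcal N_{k/2}$, and $k$ outputs. Each copy is assigned a different pair consisting of one half of the inputs and one half of the outputs, and is joined to these halves by matchings. There is exactly one path from each input to each output, and these paths correspond one-to-one with the $k^2$ variable arcs.

Place three copies of $\mathcal N_k$ around the circle, joining each output to the corresponding input of the next copy. Put one hypothesis between each two consecutive posts. Draw the arcs as straight chords, separating shared endpoints slightly.

There are $O(k^2)$ posts and arcs, and each post has bounded degree. The $4j$ new arcs in a copy of $\mathcal N_j$ cross, within that copy, only arcs incident with an input or output of its four subnetworks. There are $O(j)$ of these. Similarly, each of the $3k$ joining arcs crosses $O(k)$ arcs. Listing the arcs from small networks to large gives $d=O(k)$ and $X=O(k^2\log k)$.

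Identify each arc $J$ with the set of hypotheses it spans, and give its complement simple support $x_J/(1+x_J)$. Since $\mathrm{Pl}(\{\theta\})=c(C_\theta)/Z$, a further $O(k^2)$ operations yield

$$(1-Z)\prod_J(1+x_J)=\sum_{\mathcal J\text{ covers }\Theta}\ \prod_{J\in\mathcal J}x_J .\tag{9}$$

Substitute $x_J=t^{|J|}u_J$, and regard the program as one over $\mathbb R(t)$. For the non-variable arcs, fix $u_J$ at nonzero real values for which no divisor vanishes identically.

The sizes of the arcs in a cover sum to at least $n$, with equality exactly when the arcs form a directed cycle going once around the circle. After the remaining variables are rescaled, (9) therefore becomes

$$t^n\Big(\sum_{i,j,l}a_{ij}b_{jl}c_{li}+tQ\Big),$$

where $Q$ is a polynomial in $t$ and these variables.

Divide by $t^n$, and differentiate with respect to all the $c_{li}$. A program of length $O(s+k^2)$ now computes the entries of a matrix product, up to terms divisible by $t$. Expand about a real point at which the program is defined. By Strassen's elimination of divisions [5, Chapter 7], the quadratic terms of the outputs are linear combinations of $O(s+k^2)$ products of linear forms.

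Keep the terms bilinear in the $a_{ij}$ and $b_{jl}$, which at most doubles the number of products, and let $t\to0$. We find that $k\times k$ matrix multiplication has border rank $O(s+k^2)$. By Bini's theorem [5, Chapter 15], this border rank is at least $k^\omega$. □

### 5.2. Chords that cross twice

**Theorem 5.2.** *Computing the degree of belief of a singleton is #P-hard, even when every item of evidence is a simple support function of degree $1/2$ and we are given a drawing in which any two chords cross at most twice.*

**Proof.** Counting vertex covers in planar bipartite graphs is #P-hard [22]. Let $H$ be such a graph, embedded in the plane, with classes $V_1$ and $V_2$. We may assume that it is connected and has an edge. Let $E_v$ be the set of edges at $v$.

Surround each vertex of $V_1$ by a small disc. If $u$ and $u'$ are consecutive neighbors of $w\in V_2$, their discs can be joined by a thin band alongside the path $uwu'$. These bands are disjoint and connect all the discs. Choose a spanning tree of bands. The boundary of the resulting region is a simple closed curve that crosses each edge of $H$ once and separates $V_1$ from $V_2$.

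List the edges in order along this curve. By planarity, the sets $E_u$ and $E_v$ do not interleave when $u$ and $v$ belong to the same class. Either their spans are disjoint, or one lies between two consecutive members of the other.

Take the edges as hypotheses, placed in this order on the horizontal midline of a rectangle, and add a last hypothesis $\theta_0$. For $v\in V_1$, draw a chord that descends from the top just before the first member of $E_v$, dips narrowly beneath each member, and returns to the top just after the last. Between members it runs above the midline, at a height that increases with the span of $E_v$. This chord cuts off exactly $E_v$. Two such chords cross twice if their spans are nested, and otherwise not at all.

Treat $V_2$ in the same way from the bottom, with narrower excursions across the midline. Chords from different classes meet only near a common edge of their vertices. There is at most one such edge, and there they cross twice.

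Give the complement of each $E_v$ support $1/2$. Then $S$ always contains $\theta_0$. It equals $\{\theta_0\}$ exactly when the vertices whose evidence takes effect cover every edge. So $2^{|V_1|+|V_2|}\,\mathrm{Bel}(\{\theta_0\})$ is the number of vertex covers of $H$. □

Two questions remain. For simple drawings that are not circular, we have placed the best exponent of $d$ only between $\omega-2$ and $1$. And beyond the cases in Section 2, we have not addressed how to find a simple drawing when only the sets are given.
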